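# Complexity of Minesweeper Inference and Solvability with Small Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minesweeper inference (can some covered cell be proved safe?) and solvability (can the game be won without guessing?) are known to be coNP-complete, and solvability is hard even after a single click. We ask how large the numbers on the board need to be, counting hidden numbers as well as visible ones. If any set of safe cells may be uncovered initially, the number 1 is enough: both problems are coNP-complete on one fixed periodic minefield in which every safe cell shows 1. If only one cell is uncovered, solvability is coNP-complete when every number is at most 2. This holds on *padded* boards, whose two outermost layers have no mines, and on these boards 2 is optimal: single-click solvability is in P when every number is at most 1. The hardness results hold with or without a mine counter, and the algorithm is for the game without one.

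## 1 Introduction

A Minesweeper player mostly sees small numbers. Hardness proofs for the game, in contrast, usually pack mines into clusters, which keep the parts of a circuit from interfering with each other. It is natural to wonder whether the game is still hard without them.

Two decision problems describe playing the game. *Inference* asks whether the player has a provably safe click, and *solvability* asks whether a sequence of such clicks wins. MIT Hardness Group, Hendrickson, and Tockman [MHT24] proved that both are coNP-complete, and that solvability remains so after a single click. Their theorem places no restriction on the numbers.

In this paper, we strengthen that theorem by bounding every number on the board. First, inference and solvability are coNP-complete when the mines occupy every third cell of every third row. Every safe cell then shows 1, and the instance is encoded entirely by which cells are uncovered. Second, solvability after a single click is coNP-complete when all numbers are at most 2, even if the two outermost layers of the board have no mines. Third, on boards with this margin, single-click solvability is in P when all numbers are at most 1. We do not settle the third case when mines may lie in the margin or the player has a mine counter.

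The difficulty is that isolated mines cannot shield a gadget: a player who gets around the outside of a gadget can take it apart, starting from a corner. We therefore leave most of the board covered and place the clues in narrow rooms. If a given formula is satisfiable, the player can never leave the rooms. If it is not, one wall can be deduced, and the whole board follows.

Section 2 defines the problems and reviews earlier work. Section 3 develops a framework for building circuits out of rooms, and Section 4 applies it to prove both hardness results. Section 5 gives the algorithm.

## 2 Prior work and definitions

### 2.1 Consistency

Cells are points of $\mathbb Z^2$, with the $y$-axis pointing north. Distance is measured in the maximum norm, and cells at distance 1 are *adjacent*. A *board* is a rectangle $G$ of cells with a set $M\subseteq G$ of mines. The other cells are *safe*. A safe cell *shows* its number of adjacent mines, and we use this word whether or not the cell has been uncovered.

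**Definition 2.1.** A *position* is a set $K$ of safe cells, called *uncovered*. An *arrangement* $Z\subseteq G$ is *consistent* with $K$ if $Z\cap K=\emptyset$ and every cell of $K$ has as many neighbors in $Z$ as in $M$.

Kaye [Kay00] proved that it is NP-complete to decide whether given clues have any consistent arrangement. Fix and McPhail [FM04] showed that clues of size at most 1 suffice, and Wu [Wu18] studied consistency for general sets of allowed numbers. De Bondt [dB12] proved a form of NP-completeness with only one cell uncovered initially.

Hardness of consistency does not transfer automatically to inference or solvability. A reduction to these problems must also rule out unintended safe clicks, an issue that [MHT24] found in earlier proofs.

### 2.2 Inference and solvability

Inference was introduced by Scott, Stege, and van Rooij [SSvR11]. Hearn had earlier proposed asking whether a position can be solved with certainty (see [DH09]). We use the formulations of [MHT24].

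**Definition 2.2.** An *inference* for $K$ is a covered cell that belongs to no arrangement consistent with $K$. A position without one is *stuck*. The *inference problem* is given $G$, $K$, and the numbers on $K$, and asks whether there is an inference.

**Definition 2.3.** The *solvability problem* is given $G$, $M$, and $K$, and asks whether repeatedly uncovering inferences uncovers every safe cell. In *single-click solvability*, $K$ is one cell specified in the input.

**Theorem 2.4** ([MHT24]). *Inference, solvability, and single-click solvability are coNP-complete.*

We use only the membership part of this theorem. Our bounds on the numbers restrict the input and leave the definitions unchanged. In particular, the player is not told about them, and must consider all consistent arrangements.

**Definition 2.5.** A set of cells is *sparse* if any two of its cells are at distance at least 3. A board is *padded* if there is no mine on its border or adjacent to its border.

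### 2.3 Basic deductions

Uncovering cells only removes consistent arrangements. So if $K\subseteq K'$ and $K'$ is stuck, a player starting from $K$ can never uncover a cell outside $K'$. It follows that every maximal sequence of inferences ends in the same *final position*.

A cell is *determined* if all arrangements consistent with the final position agree on it. Determined safe cells are uncovered in the final position. When we reason about determined cells, "uncovered" always refers to that position.

**Lemma 2.6.**

1. *If all mines adjacent to an uncovered cell are determined, then all its neighbors are determined.*
2. *If $M$ is sparse and avoids the border, then every cell within distance 2 of a determined mine is determined.*
3. *Suppose the border is determined, and $c=(x,y)$ minimizes $x-y$ among undetermined cells. Then $c+(-1,1)$ is a determined mine.*

*Proof.* Part 1 is immediate.

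For part 2, a determined mine has an uncovered neighbor, since otherwise deleting it from $M$ would give a consistent arrangement. That neighbor touches no other mine, so part 1 applies to it and uncovers the next cells around the mine. Going around, we apply part 1 to all eight neighbors.

For part 3, the cell $c+(-1,1)$ and all its neighbors other than $c$ are determined, by minimality. If it were safe, its number would determine $c$. ∎

Part 3 is a version of an observation of Louf [Lou25, Lemma 7].

## 3 The room framework

### 3.1 Rooms

**Definition 3.1.** A *room* is a rectangle $[x_1,x_2]\times[y_1,y_2]$ whose side lengths $x_2-x_1$ and $y_2-y_1$ are at least 3. Its boundary consists of four corner cells, the *posts*, and the four *walls* between them. Its *lining* consists of the interior cells adjacent to the boundary.

An arrangement *fits* the room if each lining cell is adjacent to exactly one mine on the boundary.

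A wall has *phase* $\theta\in\mathbb Z/3$ if its mines are exactly the cells whose coordinate along the wall is congruent to $\theta$. It *claims* one of its posts if that post's coordinate along the wall is not congruent to $\theta$. Equivalently, one of the two wall cells nearest that post is a mine.

A wall is essentially Kaye's wire [Kay00] seen from one side, so it has three states instead of two.

**Lemma 3.2.** *An arrangement fits a room if and only if every wall has a phase, no post is claimed by both of its walls, and the posts that are mines are exactly the unclaimed ones.*

*Proof.* A non-corner lining cell sees three consecutive cells of a wall. A corner lining cell sees a post and the two nearest cells of each wall at that post.

If a wall has at least three cells, the conditions at non-corner cells say exactly that it has a phase. If it has two cells, a corner cell allows it at most one mine, so again it has a phase. Given the phases, each corner cell says that exactly one of three things happens: the post is a mine, the first wall claims it, or the second wall claims it. ∎

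### 3.2 Gadgets

Fix $L\in\{3,6\}$. *Block* $(i,j)$ is the square $[Li,Li+L]\times[Lj,Lj+L]$. A *corridor* is a horizontal or vertical run of consecutive blocks. A block shared by two perpendicular corridors is a *hub*.

We use four gadgets, which may be translated by whole blocks, rotated, and reflected. They are shown in Figure 1.

```
  turn            tee            switch       corner

     |             |                |
  O--O          O--O--O          O--O           |
  |  |          |  |  |          |  |           |
  |  v          |  v  |          |  v         --O
--O--.        --O--.--O--      --O-O.
                                   |
                                   |
```

*Figure 1: Each symbol is one block. Hubs are marked `O`, the gap is marked `.`, and the end of the stem is marked `v`.*

- In a **turn**, block $(0,0)$ is an unused *gap*. A corridor called the *stem* runs north from $(0,1)$, and one called the *arm* runs west from $(-1,0)$. Two *bypass* corridors run from $(-3,0)$ to $(-3,3)$ and from there to $(0,3)$.
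- A **tee** adds a second arm, running east from $(1,0)$. The horizontal bypass extends to $(3,3)$, and a third bypass runs from there to $(3,0)$.
- A **switch** is a turn with an additional corridor, the *branch*, running south from $(-1,0)$.
- A **corner** consists of two perpendicular corridors ending in a common hub.

**Definition 3.3.** A *layout* is a collection of corridors that touch only within gadgets, where distinct gadgets are at least ten blocks apart. Its rooms are the hubs and the maximal runs of non-hub blocks in each corridor, with one modification: the last room of each stem is *stretched* two cells into the gap. In the coordinates above, this room is $[0,L]\times[L-2,3L]$.

An arrangement *fits* the layout if it fits every room and has no mine in the interior of any room.

The two long sides of a corridor are its *rails*, and each rail is a sequence of walls. A wall on no rail closes the end of a corridor, and is called a *cap*. A wall common to a hub and a neighboring room is a *door*. A wall is *shifted* if its phase is nonzero.

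At a gap, let $t$ be the cap of the stem. For each arm, let $h$ be its north rail, let $v$ be its wall facing the gap, and let $r$ be the rail of the stem on the same side as that arm. In a turn or tee $v$ is a cap, and in a switch it lies on the east rail of the branch.

The stretched room overlaps the last room of the west arm in the three cells
$$S=\{(0,L-2),\ (0,L-1),\ (0,L)\},$$
as in Figure 2. The east arm of a tee is symmetric.

```
y=4        # 1 1 #
y=3    # # S 1 1 #
y=2    1 1 S 1 1 #
y=1    1 1 S # # #
y=0    # # #
```

*Figure 2: The overlap for $L=3$, cell by cell, with the arm on the left and the stem on the right. Lining cells are marked `1`, and boundary cells outside $S$ are marked `#`.*

**Lemma 3.4.** *In an arrangement that fits a layout, either all walls of a rail are shifted or none is. Write 1 for shifted and 0 for unshifted. The rails and caps then satisfy:*

- **(R1)** *Two walls of a room that meet at a corner of a block are not both shifted.*
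- **(R2)** *For every arm, $t=h$ and $r=h+v$.*
- **(R3)** *If $t=1$, both rails of the stem are shifted.*

*Conversely, all values satisfying these rules come from a fitting arrangement. Each shifted wall may be given either nonzero phase independently, with two exceptions. If $t=1$, the long walls of the stretched room must have phase 1, in the coordinates above. If $v=1$, then $v$ and the long wall it overlaps must have equal phases.*

*Proof.* A wall claims a post at a block corner exactly when the wall is shifted, so Lemma 3.2 gives (R1).

Two consecutive walls of a rail belong to rooms that share the perpendicular wall at their common post. Each of the two is shifted exactly when that post is neither a mine nor claimed by the perpendicular wall. So they are shifted together.

If $t=1$, then $t$ claims both of its posts, which lie at height $L-2\equiv1\pmod 3$. The long walls of the stretched room must then have phase 1, which gives (R3).

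Now apply Lemma 3.2 to the two rooms containing $S$.

- In the arm, if $h=1$ then $S$ has no mine and $v$ has phase 0. If $h=0$, then $S$ has exactly one mine, whose height gives the phase of $v$.
- In the stem, if $t=1$ then $S$ has no mine and the long wall has phase 1. If $t=0$, then $S$ has exactly one mine, whose height gives the phase of the long wall.

So the rooms agree on $S$ exactly when either $t=h=1$, or $t=h=0$ and the two overlapping walls have equal phases. This gives (R2).

Conversely, phases chosen as in the statement give a fitting arrangement for each room separately, by Lemma 3.2. These agree on each set $S$, as just shown, and on doors. They also agree on common posts, because every room at such a post sees the same two rails there. ∎

In particular, we may give every wall phase 0. We call this the *rest arrangement*. Its mines are the points of $3\mathbb Z^2$ on room boundaries, together with the midpoint of each stem cap when $L=6$. It is sparse.

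### 3.3 Circuits

Our circuits are acyclic and have a single output wire. They use AND and OR gates with two inputs, fanout gates with two outputs, and *variable gates*, which have no inputs and output a variable and its negation.

Call a circuit *live* if each wire is true under some assignment. Liveness will rule out unintended inferences, as the promise in the promise-inference problem of [MHT24] does. The crossover below is in the spirit of those used in constraint logic [HD09].

**Lemma 3.5.** *From a 3CNF formula $\varphi$ with $s$ variables and clauses in total, we can construct in polynomial time a connected circuit with a planar orthogonal drawing on an $O(s)\times O(s)$ grid, with the output on the outer face. If $\varphi$ is satisfiable, the circuit is live. Otherwise, its output is always false.*

*Proof.* By eliminating pure literals and dealing with trivial instances separately, we may assume that every variable occurs with both signs.

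Draw a vertical wire for each literal. For each occurrence, in order of clauses, branch off a horizontal wire running east past all the vertical ones. There, form the clauses with OR gates and join them with a chain of AND gates. All crossings are between wires that carry literals.

Replace each crossing of a left wire $a$ and a right wire $b$ by a circuit with two new variables $p$ and $q$:
$$m=(\neg q\wedge a)\vee(a\wedge b)\vee(b\wedge\neg p),\qquad b'=q\wedge m,\qquad a'=m\wedge p.$$
If $a$ and $b$ carry complementary literals, omit the term $a\wedge b$. This circuit is planar: lay out $q,\neg q,a,a,b,b,\neg p,p$ from left to right, and every gate combines neighboring wires. The output $b'$ leaves on the left and $a'$ leaves on the right. Scaling the drawing by a constant makes space for all the replacements.

For any $p$ and $q$, the wire $a'$ implies $a$, and $b'$ implies $b$. So every literal wire implies its literal, and a true output gives a satisfying assignment of $\varphi$. On the other hand, choosing $p=a$ and $q=b$ gives $m=a\vee b$, and hence $a'=a$ and $b'=b$.

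Suppose $\varphi$ is satisfiable. If we make this choice at every crossing, each wire of the original circuit can be made true. For the wires inside one crossover, make this choice at all the others. We can then make $a$ true or $b$ true, and both at once unless they are complementary. Since $p$ and $q$ are free, each wire of the crossover can be made true. ∎

### 3.4 Gates as gadgets

We now convert this circuit into a layout. Each wire becomes a path of corridors $C_1,\dots,C_k$ with $k\ge2$. They are listed against the direction of the signal, so $C_k$ meets the gate that produces the wire. Consecutive corridors $C_i$ and $C_{i+1}$ meet in a turn whose arm is $C_i$ and whose stem is $C_{i+1}$. The *key rail* of the wire is the rail $h$ of $C_1$ at its turn, which is the rail on the inside of the bend.

Gates become gadgets according to Table 1.

| Gate | Gadget | Outputs | Inputs |
|---|---|---|---|
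| variable | corner | both corridors | none |
| fanout | tee | both arms | stem |
| AND | tee | one arm | stem and other arm |
| OR | switch | stem | arm and branch |

*Table 1: Gates as gadgets.*

We impose two conditions on the routes.

1. In the coordinates of a gate's gadget, an arm that serves as an input bends north at its other end, and a branch bends east. The key rails of these inputs are therefore the rails $h$ and $v$ of the gadget.
2. The corridor $C_1$ of the output wire is horizontal, has its key rail on the north side, and extends at least ten blocks west of all other corridors. Its west end is closed by a cap.

After scaling the drawing by another constant, we can meet these conditions by rerouting wires near each gate and in the outer face. The layout has side length $O(s)$. The bypasses ensure that any two rooms are connected by a sequence of doors.

**Proposition 3.6.** *If $\varphi$ is unsatisfiable, the key rail of the output wire is unshifted in every fitting arrangement.*

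*Proof.* Fix a fitting arrangement, and call a wire *active* if both rails of its last corridor $C_k$ are shifted. By (R2) and (R3), a shifted key rail forces both rails of $C_2$ to be shifted, then both rails of $C_3$, and so on. So a wire with a shifted key rail is active.

Consider a gate with an active output. At a tee we get $t=1$, so both rails of the stem and the rail $h$ of each arm are shifted. All inputs are then active. At a switch we get $h+v=r=1$, so one input is active. At a corner, (R1) shows that the other output is not active.

Set each variable to true exactly when its positive output is active. By induction through the circuit, every active wire is true. The output is always false, so its key rail is unshifted. ∎

**Proposition 3.7.** *Suppose $\varphi$ is satisfiable, and forbid at most one nonzero phase at each door. Let $c$ be any boundary cell of a room, other than a door cell whose coordinate is the forbidden phase. Then $c$ is a mine in some fitting arrangement that avoids all forbidden phases.*

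*Proof.* We first use arrangements in which each corridor is *on* (both rails shifted) or *off* (neither shifted), and all bypasses are off. Call such a choice a *routing* if it obeys these conditions:

- At a turn or tee, the arms are all on or all off. If they are on, so is the stem.
- At a switch, either everything is off, or the stem and exactly one of the arm and the branch are on.
- At a corner, at most one corridor is on.

Given a routing, shift the cap of a stem when its arm is on. Shift the cap of an arm when that arm is off and its stem is on. Leave all other caps unshifted. Then (R1)–(R3) hold.

To construct routings, fix an assignment and turn on a final segment $C_i,\dots,C_k$ of a true wire. Process the gates preceding this wire in reverse topological order. Whenever the last corridor of one of a gate's outputs is on, do the following:

- At an AND gate, turn on both input wires entirely.
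- At an OR gate, turn on one true input wire entirely.
- At a fanout gate, turn on the input wire entirely, and the last corridor of the other output.

Only true wires are affected, so the condition at corners holds. Each wire is on along a final segment, so the condition at its turns holds. Apart from the starting segment, a first corridor is turned on only by the gate it enters. So the result is a routing, except possibly at the gate entered by the starting wire when $i=1$.

Since the circuit is live, we obtain the following two facts.

(a) *Every wire is entirely on in some routing.* For the output wire, start with that wire. For an input of a gate, start with the last corridor of an output of the gate. Use an assignment that makes both this input and this output true, and select this input if the gate is an OR.

(b) *Every turn and tee has its stem on and its arms off in some routing.* For a turn, start with the segment that begins at its stem. For a tee, start with the entire wire that enters through its stem.

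Each bypass corridor can also be turned on by itself, and the cap at the end of the output wire can be shifted by itself. Together with (a) and (b), this shows that every rail and cap is shifted in some fitting arrangement. Moreover, every stem can be on with $t=0$: use (b) at a turn or tee, and apply (a) to the branch at a switch.

By Lemma 3.4, every wall therefore takes both nonzero phases. It takes phase 0 in the rest arrangement, where all posts at block corners are mines as well. A post of a stem cap is a mine when $t=0$ and the adjoining long wall has phase 1. So every boundary cell is a mine in some fitting arrangement.

Finally, the two exceptions in Lemma 3.4 do not involve doors. Every shifted door can thus be given a permitted phase, which we choose to be the phase of $c$ if $c$ lies on that door. ∎

## 4 Hardness proofs

Both theorems below reduce from the complement of 3SAT. Membership in coNP follows from Theorem 2.4. A covered cell with no uncovered neighbor is called *free*. A free cell is never an inference.

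### 4.1 Only ones

The *lattice board* of size $n$ has $G=[-1,3n+1]^2$ and $M=G\cap3\mathbb Z^2$. Every safe cell on it shows 1.

**Theorem 4.1.** *Inference and solvability are coNP-complete on lattice boards.*

*Proof.* Take the layout with $L=3$, and place it on a lattice board at distance at least 12 from the border. On the rooms, $M$ agrees with the rest arrangement. Choose three mines $(a,b)$, $(a+3,b)$, $(a+6,b)$ on the protruding part of the output's key rail, so that no other room meets the columns from $a$ to $a+6$.

Let $K$ consist of the interiors of all rooms and the following *hints*, where $x$ and $y$ range over the multiples of 3 in $[0,3n]$:

- $(a+1,y)$ and $(a+5,y)$, for $y>b$;
- $(x,3n-5)$ and $(x,3n-1)$, for $x\notin[a,a+6]$;
- $(1,y)$ and $(5,y)$, for $y<b$.

The $3\times3$ squares centered at the hints are disjoint from each other and from the rooms. So an arrangement is consistent with $K$ exactly when it fits the layout and has one mine in each such square, not at the center.

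Suppose $\varphi$ is satisfiable. Each boundary cell of a room can be a mine, by Proposition 3.7. So can each neighbor of a hint, and all remaining covered cells are free. Thus $K$ is stuck, and the game is unsolvable.

Suppose $\varphi$ is unsatisfiable. By Proposition 3.6, the cell $(a+1,b)$ is an inference, and the three chosen mines are determined. We show that every cell is determined.

Let $Q=[x_1,x_2]\times[y_1,y_2]$ be a rectangle with corners in $M$, all of whose mines are determined. Suppose row $y_2+3$ has two hints between columns $x_1$ and $x_2$, with $x$-coordinates congruent to 1 and 2 modulo 3.

By Lemma 2.6(2), all cells within distance 2 of $Q$ are determined. Hence the cells $(x,y_2+2)$ with $x_1\le x\le x_2$ are uncovered, and each forces exactly one mine among its three neighbors in row $y_2+3$. That part of the row therefore has a phase. The hints exclude phases 1 and 2, so we can extend $Q$ north to that row. The same argument works in all four directions.

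Start with $Q=[a,a+6]\times\{b\}$. The first family of hints extends it to the top of the lattice. The second extends it to the full width, and the third extends it to the bottom. All mines are now determined, and so are all other cells by Lemma 2.6(2). ∎

### 4.2 Solvability after a single click

Now the player must discover the rooms as well as reason about them. We make each door passable by adding one mine to it. Marking the phase of a wire with an extra mine, so that the player can cross it, is an idea of de Bondt [dB12].

**Theorem 4.2.** *Single-click solvability is coNP-complete on padded boards in which every safe cell shows at most 2.*

*Proof.* Take the layout with $L=6$, and let $M_0$ be its rest arrangement. Number the five cells of each door $1,\dots,5$, clockwise around its hub. Then $M_0$ contains cell 3 and both posts of the door. Let $X$ consist of cell 1 of every door.

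Put $M=M_0\cup X$ on a padded board containing the layout, with a margin of at least 12. Both $M_0$ and $X$ are sparse, so every safe cell shows at most 2. The initial click is the center of a hub.

*Entering the rooms.* The cells of a room at distance at least 2 from its boundary show 0. Uncovering any one of them uncovers the whole interior, so the first click uncovers the interior of its hub.

Suppose the interior on one side of a door is uncovered, and let $z_i$ indicate a mine in door cell $i$. Three lining cells give
$$z_1+z_2+z_3=2,\qquad z_2+z_3+z_4=1,\qquad z_3+z_4+z_5=1.$$
These force $z_1=1$, $z_4=0$, and $z_3+z_5=1$.

The player uncovers cell 4. It shows 1, so its neighbors in the next room are safe. The cell directly beyond it also shows 1, which cells 3 and 5 again account for. So the cell two steps beyond is safe. It shows 0, and the interior of the next room is uncovered.

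Since doors connect all the rooms, the player reaches the position $K_1$ consisting of all interiors and cell 4 of every door. Every arrangement consistent with $K_1$ contains $X$, and removing $X$ leaves an arrangement that fits the layout.

Conversely, let $Z$ fit the layout, with no door having the phase of its cell 1. Then $Z$ avoids cells 1 and 4 of each door, and contains exactly one of cells 3 and 5. So $Z\cup X$ is consistent with $K_1$.

*The satisfiable case.* Apply Proposition 3.7, forbidding the phase of cell 1 at each door. Every covered boundary cell either lies in $X$ or is a mine in one of the resulting arrangements. All other covered cells are free. So $K_1$ is stuck, and the game is unsolvable.

*The unsatisfiable case.* By Proposition 3.6, the key rail of the output is determined. Take a safe cell on its protruding part, away from the posts. Two applications of Lemma 2.6(1) uncover the two cells north of it. The second of these shows 0, as do all cells north of it and all border cells. So the border is determined.

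Suppose some cell is undetermined. Choose $c$ as in Lemma 2.6(3), so that $d=c+(-1,1)$ is a determined mine. The two common neighbors $c+(-1,0)$ and $c+(0,1)$ of $c$ and $d$ are determined. Recall that all of $X$ is determined too.

If $d\in M_0$, neither common neighbor is in $M_0$, and they are not both in $X$. So one of them is uncovered, and its adjacent mines lie in $\{d\}\cup X$.

If $d\in X$, then $c$ is diagonally adjacent to cell 1 of a door and is not an interior cell. One common neighbor is therefore the post $o\in M_0$ next to $d$, and the other is a corner of a lining. The latter is uncovered, and its adjacent mines lie in $\{o\}\cup X$.

In both cases Lemma 2.6(1) determines $c$, a contradiction. So the game is solvable. ∎

### 4.3 Mine counters and running time

With a *mine counter*, only arrangements of size $|M|$ count as consistent.

**Corollary 4.3.** *Theorems 4.1 and 4.2 also hold with a mine counter.*

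*Proof.* For membership in coNP, certify a stuck position by giving, for each covered cell, a consistent arrangement of size $|M|$ that contains it. For solvability, the position must contain $K$ and omit a safe cell.

For hardness, let $W$ be the number of boundary cells of rooms. Enlarge the board so that the stuck position in the proof has $W+1$ disjoint $3\times3$ squares of free cells, each with a mine at its center. On a lattice board, this only requires increasing $n$ and placing the hints accordingly. In Theorem 4.2, add the new mines to $M_0$, south of the layout. The proofs of solvability still apply, and a counter cannot hinder the player.

Each arrangement used in the satisfiable case has, on the non-free cells, a number of mines within $W$ of the true number. We can restore the total by putting a positive number of mines on free cells, including any prescribed free cell. So the position remains stuck. ∎

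**Corollary 4.4.** *On $N\times N$ boards, the problems in Theorems 4.1 and 4.2 can be solved in time $2^{O(N)}$. Assuming the Exponential Time Hypothesis, they cannot be solved in time $2^{o(N)}$.*

*Proof.* Dynamic programming over pairs of consecutive rows tests whether a cell is an inference in time $2^{O(N)}$, and polynomially many tests suffice. Our reductions have $N=O(s)$. The hypothesis rules out time $2^{o(s)}$ for 3SAT with $s$ variables and clauses in total [IPZ01]. ∎

## 5 A single click with only zeros and ones

We now show that the 2 in Theorem 4.2 cannot be lowered unless P = NP.

**Theorem 5.1.** *Single-click solvability, without a mine counter, is in P on padded boards in which every safe cell shows at most 1.*

Fix such a board. Its mines are sparse. Indeed, if two mines were within distance 2, all their common neighbors would be mines. Using this at most twice gives two orthogonally adjacent mines. Moving this pair one step sideways gives two more mines, and repeating reaches the border, contrary to padding.

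If one border cell is determined, then all are, because they show 0. Parts 2 and 3 of Lemma 2.6 then imply that every cell is determined.

The algorithm grows a room with determined interior. Call such a room *tight* if every lining cell is adjacent to a mine of $M$ on its boundary.

**Lemma 5.2.** *Let $R$ be a room with determined interior. If a lining cell has no adjacent mine on the boundary, then each wall adjacent to that cell is determined. If $R$ is tight, then every arrangement consistent with the final position fits $R$.*

*Proof.* In the first case, the lining cell is either a determined mine or an uncovered cell whose adjacent mines are determined. By Lemma 2.6 its neighbors are determined, and they include two consecutive cells of the wall.

Whenever two of three consecutive wall cells are determined, so is the third. To see this, take the lining cell next to the middle one. If it is safe, use its number, and if it is a mine, use Lemma 2.6(2). So the entire wall is determined.

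If $R$ is tight, sparseness implies that each lining cell is safe, shows 1, and has no adjacent mine in the interior. The claim follows. ∎

Call a wall of a tight room *tilted* if, in every arrangement consistent with the final position, both of its posts are safe and it claims exactly one of them. The *length* of a wall is the distance between its posts. The length of a tilted wall is not divisible by 3.

Suppose neither side length of a tight room is divisible by 3. Each wall must claim at least one post, and each post is claimed at most once. So each wall claims exactly one, and all four are tilted. Only two boundary patterns are possible, in which the walls claim posts clockwise or counterclockwise. We call such a room a *pinwheel*. Either all its walls are determined or none is.

**Lemma 5.3.** *A tilted wall whose length is not 5 is determined.*

*Proof.* Suppose not. Then no border cell is determined. Rotate the board so that some counterexample is the north wall of its room, and take a northernmost such wall $T$. Let its posts be $(0,0)$ and $(w,0)$. Its phase is always $0$ or $w$ modulo 3, and both occur. Since $T$ contains a mine, rows 1 and 2 lie on the board.

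Let $u=2$ if $w\equiv1\pmod3$, and let $u=4$ if $w\equiv2\pmod3$. As $w\ne5$, we have $2\le u\le w-2$. The cell $(u,0)$ has the third phase, so it is uncovered. Exactly one of its two neighbors on $T$ is always a mine, and it shows at most 1. So $(u,1)$ is uncovered.

Similarly, any uncovered cell $(x,1)$ with $2\le x\le w-2$ always sees one mine on $T$, so its neighbors off $T$ are safe. Hence all of $[1,w-1]\times[1,2]$ is uncovered.

Choose the largest $H\ge3$ for which $[1,w-1]\times[1,H-1]$ is determined. This set avoids the border, so $R'=[0,w]\times[0,H]$ is a room on the board. Its south wall is undetermined by assumption, and its north wall is undetermined by maximality.

The uncovered cell $(1,1)$ sees a number of mines on $T$ that depends on the arrangement. Its only other neighbors that could be undetermined lie on the west wall, so the west wall is undetermined. The same holds for the east wall. By Lemma 5.2, $R'$ is tight.

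If $3\nmid H$, then $R'$ is a pinwheel, so its north wall is tilted. Suppose instead that $3\mid H$. In each arrangement, $T$ claims one south post, and the other is safe and therefore claimed by a vertical wall. So exactly one vertical wall claims its south post, and only that vertical wall claims its north post. The north wall must claim some post, since $3\nmid w$, and so it claims exactly the other one. Again it is tilted.

In both cases we have found a counterexample north of $T$, a contradiction. ∎

This leaves pinwheels with both side lengths 5. After translating and reflecting, the room is $[0,5]^2$ and its boundary mines are $(3,0),(5,3),(2,5),(0,2)$. Call it *exceptional* if $M$ also contains all of $(6,0),(5,6),(-1,5),(0,-1)$.

**Lemma 5.4.** *The walls of a pinwheel that is not exceptional are determined. If the clicked cell is interior to an exceptional pinwheel, the game is unsolvable.*

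*Proof.* By Lemma 5.3, we may assume both side lengths are 5. The other boundary pattern is $(2,0),(5,2),(3,5),(0,3)$. The twelve boundary cells within distance 1 of a post are safe in both patterns, so they are uncovered.

By sparseness, the only possible mine of $M$ adjacent to $(5,1)$ is $(6,0)$. If this mine is absent, then $(5,1)$ shows 0, which excludes the other pattern. Rotating this argument proves the first statement.

In the exceptional case, all twelve cells show 1. Let $K'$ consist of these cells and the interior. Outside the room, the clues at $(4,0),(5,0),(5,1)$ see the seven cells
$$(3,-1),\ (4,-1),\ (5,-1),\ (6,-1),\ (6,0),\ (6,1),\ (6,2),$$
which no other clue sees.

With the true boundary pattern, these clues are satisfied by any of $\{(6,0)\}$, $\{(6,1)\}$, and $\{(6,-1),(6,2)\}$. The clues on $K'$ are symmetric under reflection, so the other pattern is consistent too, and it allows mines on the remaining three cells. The four corners are independent, and all cells outside $[-1,6]^2$ are free. Hence $K'$ is stuck. ∎

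*Proof of Theorem 5.1.* If the clicked cell shows 1, the initial position is stuck and we answer no. Otherwise, let $R$ be the room whose interior is the $3\times3$ square centered at the click. We maintain the invariant that the interior of $R$ is determined, and repeatedly apply the first of these rules that is applicable.

1. If the interior contains a border cell, answer yes.
2. If $R$ is not tight, move a wall supplied by Lemma 5.2 outward by one cell.
3. If a side length of $R$ is divisible by 3, answer no.
4. If $R$ is an exceptional pinwheel, answer no.
5. Otherwise, move any wall outward by one cell.

Each test can be carried out by inspecting $M$, and the room grows until we answer. Rule 1 is correct by the observation about the border above. Lemmas 5.2 and 5.4 justify rules 2, 4, and 5.

For rule 3, say the width is divisible by 3. We show that the position consisting of the safe interior cells of $R$ is stuck. Keep the interior mines of $M$, and vary the boundary using Lemma 3.2.

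If neither horizontal wall claims a post, the vertical walls can have any phases. This makes each vertical wall cell and each post a mine in some consistent arrangement. The north wall can take either of its other two phases, if both vertical walls leave their north posts unclaimed and the south wall claims nothing. The south wall is symmetric.

So every boundary cell can be a mine, and all cells outside $R$ are free. This stuck position contains the click and omits the border, so the game is unsolvable. ∎
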